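# Matching Contextual Robust Optimization in Polynomial Time under Price-Dependent Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contextual robust optimization sets prices and inventories against a confidence set of regression parameters and a Wasserstein ball of residual distributions. With general linear recourse, its value is NP-hard to approximate, even if the radii may grow by any constant factor. We show that its statistical guarantee can nevertheless be attained in polynomial time. We assume linear demand, a jointly convex Lipschitz operating cost, a known sub-Gaussian bound on the noise, and a design that can be split into comparable folds. Our algorithm returns a decision and a profit certificate, which is valid with high probability whenever the Wasserstein radius covers the sampling error of the residuals. The certificate is at least the optimal value of the exact robust model whose spectral-norm confidence radius is multiplied by $\kappa$, with the same amount added to its Wasserstein radius. For Gaussian noise, $\kappa$ is a universal constant. For sub-Gaussian noise, $\kappa=O(\sqrt{\log n})$, where $n$ is the number of regressors. The algorithm averages logarithmically many plans, each of which cancels the measured prediction error of its predecessor.

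## 1 Introduction

A retailer who estimates demand from historical data knows neither the regression parameters nor the residual distribution. Moreover, her prices are regressors, so the prediction error depends on her decision. The paper *Managing Inventory and Pricing with Contextual Robust Optimization* (henceforth, the CRO paper) handles these difficulties in one model. Its adversary selects a parameter from a confidence set, recomputes the residuals under that parameter, and perturbs their distribution. The optimal value $Z(\gamma,\theta)$, where $\gamma$ and $\theta$ are the two radii, is a lower confidence bound on out-of-sample profit.

The adversary minimizes a concave function, so the CRO paper solves a semidefinite lower bound instead. Its online appendix proves asymptotic optimality for the exact model, but does not bound the loss of the approximation at positive radii. This leaves a basic question: *how much of the exact model's guarantee can be obtained in polynomial time?*

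We show that all of it can, up to a constant or root-logarithmic change in the radii. Our results are as follows.

1. Let $\bar\gamma$ be the order of the estimation error in spectral norm. Under Assumptions 1–3 below, a randomized polynomial-time algorithm certifies a profit of at least $Z(\kappa\bar\gamma,\theta+\kappa\bar\gamma)$, up to any prescribed tolerance. The factor $\kappa$ is $O(1)$ for Gaussian noise and $O(\sqrt{\log n})$ otherwise (Theorem 1). Under a concentration condition that includes Gaussian noise, the certificate is valid with $\theta$ of order $S^{-1/2}$ in the sample size $S$, up to logarithms (Theorem 2).
2. No lower-bounding approximation of the robust model can do this. A constant factor is NP-hard, and polynomially many evaluations of the cost force $\kappa=\Omega(\sqrt{N/\log N})$ for $N$ products (Proposition 1).
3. No procedure, regardless of running time, can always match the robust model at a parameter radius of $\sigma\sqrt{N/S}/5$, where $\sigma$ is the noise level (Proposition 2).

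The first two results are compatible because our decision is not certified against the whole confidence set. It is certified against the true parameter, which is all that the retailer needs.

### 1.1 Related Literature

Kannan et al. (2024) and, for decision-dependent uncertainty, Zhu et al. (2024) add the regression error to the Wasserstein radius. That error is then charged at the global Lipschitz constant of the profit. Sim et al. (2025) and the CRO paper model parameter uncertainty explicitly and use affine recourse rules in the tradition of Ben-Tal et al. (2004). For ellipsoidal sets, the known guarantees of such rules deteriorate polynomially with dimension (Bertsimas and Goyal 2012, Ben-Tal et al. 2020). Xu and Jiang (2026) search for worst cases by a Markov chain, with bounds that depend on its mixing. Proposition 1 limits every method that certifies a lower bound on the robust value.

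Several of our ingredients are borrowed. Sampled constraints are due to Calafiore and Campi (2005), and amplified Gaussian scenarios to Nemirovski and Shapiro (2006). Lam and Li (2020) extend scenario guarantees to estimated parameters of moderate dimension. Hong et al. (2021) calibrate uncertainty sets on held-out data, and Birge (2023) averages subsample solutions. Our geometric correction is reminiscent of the feedback code of Schalkwijk and Kailath (1966) and of the proof of the open mapping theorem. We also use Gaussian conditioning as in Bolthausen (2014) and the comparison theorem of van Handel (2025). To our knowledge, the correction scheme, the anchoring of prices, and the resulting guarantee are new.

**Notation.** We write $[S]=\{1,\dots,S\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. A random vector or matrix $X$ is sub-Gaussian with proxy $s^2$ if $\mathbb E\,e^{\langle y,X\rangle}\le e^{s^2\|y\|_{\rm F}^2/2}$ for all $y$. Sums of sets are Minkowski sums.

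## 2 Model

### 2.1 Demand and Profit

The retailer observes a covariate $u\in\mathbb R^J$, $J\ge1$, and chooses $a=(p,q)$ in a compact convex set $\mathcal A\subset\mathbb R^k$. Here $p\in\mathbb R^N$ is the price vector and $q$ collects all other first-stage decisions. Let $n=J+N$ and $x(a)=(u,p)$. Demand is $\Lambda^\star x(a)+\tilde\epsilon$, where the unknown parameter lies in
$$\Omega=\{(A,B)\in\mathbb R^{N\times J}\times\mathbb R^{N\times N}\mid B+B^\top\preceq0\}.$$
The profit under demand $v$ and the true expected profit are
$$\pi(a,v)=p^\top v-Q(a,v),\qquad \Pi(a)=\mathbb E\big[\pi(a,\Lambda^\star x(a)+\tilde\epsilon)\big].$$

We first describe the operating cost and how it is accessed.

**Assumption 1.** *The function $Q$ is finite and jointly convex. For a given convex function $L$, the map $\pi(a,\cdot)$ is $L(a)$-Lipschitz for each $a\in\mathcal A$. Both $Q$ and $L$ are $H$-Lipschitz and have value and subgradient oracles. The set $\mathcal A$ has a separation oracle and known inner and outer balls in its affine hull.*

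This covers the emergency-ordering cost $c^\top q+g^\top(v-q)^+$ of the CRO paper. It also covers every finite-valued linear recourse cost with fixed recourse and a right-hand side affine in $(a,v)$, such as those of transshipment and assembly networks.

The data are pairs $(\hat x_s,\hat v_s)$ with deterministic regressors and $\hat v_s=\Lambda^\star\hat x_s+\epsilon_s$.

**Assumption 2.** *The $\epsilon_s$ are independent copies of $\tilde\epsilon$, which is sub-Gaussian with a known proxy $\sigma^2$.*

In the *Gaussian case*, $\tilde\epsilon$ is additionally known to be normal, with unknown covariance. Set
$$T=\lceil\log_2(N(n+1))\rceil+2,\qquad F=\begin{cases}2&\text{in the Gaussian case,}\\ T&\text{otherwise.}\end{cases}$$

**Assumption 3.** *The data consist of a main sample $[S]$ and further disjoint folds $\mathcal I_1,\dots,\mathcal I_F$ such that*
$$\Sigma=\frac1S\sum_{s\in[S]}\hat x_s\hat x_s^\top\succ0,\qquad \sum_{s\in\mathcal I_f}\hat x_s\hat x_s^\top\succeq\frac{S}{4F}\,\Sigma\quad\forall f\in[F].$$

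Holding out half of the data suffices when no observation is too influential. Assign each observation independently to the main sample with probability $1/2$ and to each fold with probability $1/(2F)$. If the full design has rank $n$ and maximal leverage $\bar h$, the matrix Chernoff bound (Tropp 2012) shows that Assumption 3 fails with probability at most $(F+1)n\,e^{-1/(16F\bar h)}$.

Let $\delta$ be the failure probability and $\eta$ the tolerance. By *polynomial time* we mean that the number of oracle calls, Gaussian draws and real arithmetic operations is polynomial in the dimensions, the sample size, $1/\delta$, and the logarithms of the scale parameters. The latter are $1/\eta$, $H$, $\theta$, $\sigma^{\pm1}$, $\|\Sigma^{-1}\|$, the radii of the two balls, and the magnitudes of the data.

### 2.2 The Contextual Robust Benchmark

Let $\tilde\Lambda_0$ be the least squares estimate on the main sample. Let $\hat\Lambda\in\Omega$ minimize $\|(\Lambda-\tilde\Lambda_0)\Sigma^{1/2}\|$ over $\Omega$ to additive accuracy $\sigma/\sqrt S$, which is a semidefinite program. With $\mathcal W(\gamma)=\{\Lambda\mid\|(\Lambda-\hat\Lambda)\Sigma^{1/2}\|\le\gamma\}$, the benchmark is
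$$Z(\gamma,\theta)=\max_{a\in\mathcal A}\ \min_{\Lambda\in\mathcal W(\gamma)}\Big\{\frac1S\sum_{s\in[S]}\pi\big(a,\Lambda x(a)+\hat v_s-\Lambda\hat x_s\big)-\theta L(a)\Big\}.\tag{CRO}$$
Suppose $L(a)$ is the exact Lipschitz modulus. Then the term in braces is the worst expected profit over the type-1 Wasserstein ball of radius $\theta$ around the residuals under $\Lambda$ (theorem 6.3 of Mohajerin Esfahani and Kuhn 2018).

Apart from its center, $\mathcal W(\gamma)$ differs from the set in the CRO paper in two ways. First, it uses the spectral norm, so it lies inside the Frobenius ellipsoid of radius $\sqrt N\gamma$. The CRO paper's confidence radius has order $\sigma\sqrt{Nn/S}$ and ours has order $\sigma\sqrt{n/S}$, so up to constants this change makes the benchmark harder to match. Second, our adversary is not confined to $\Omega$. This makes no difference when $\mathcal W(\gamma)\subset\Omega$, as happens for large samples if $B^\star+B^{\star\top}\prec0$ and $\Sigma$ stays well conditioned.

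Let $\bar x$ be the mean regressor of the main sample, and define
$$\xi(a)=\Sigma^{-1/2}(x(a)-\bar x),\qquad \xi_s=\Sigma^{-1/2}(\hat x_s-\bar x),\qquad d_s(a)=\hat v_s+\hat\Lambda(x(a)-\hat x_s).$$
Then $\sum_s\xi_s=0$ and $S^{-1}\sum_s\xi_s\xi_s^\top\preceq I$. With $\Delta=(\Lambda-\hat\Lambda)\Sigma^{1/2}$, the $s$-th demand in (CRO) is $d_s(a)+\Delta(\xi(a)-\xi_s)$. We write $\bar d(a)$ for the mean of the $d_s(a)$.

## 3 Performance Guarantees and Optimality

In this section, we state the guarantee of our algorithm and then two limits on what other methods can achieve. Fix a bound $\bar r\ge\max\{1,\max_{a\in\mathcal A}\|\xi(a)\|\}$, and put
$$\ell=\lceil\log_2\bar r\rceil+2,\qquad\bar\gamma=\sigma\sqrt{\frac{n+\log(\ell/\delta)}{S}},\qquad\hat\Pi(a)=\frac1S\sum_{s\in[S]}\pi(a,\Lambda^\star x(a)+\epsilon_s).$$
The unobservable function $\hat\Pi$ is the average profit under the true parameter and the true residuals.

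**Theorem 1.** *Suppose Assumptions 1–3 hold, and let $\kappa=C\sqrt F$ for a universal constant $C$. For any $u$, $\theta\ge0$, $\delta\in(0,1)$ and $\eta>0$, the algorithm of Section 4 runs in polynomial time and returns $\hat a\in\mathcal A$ and $\hat Z\in\mathbb R$. With probability at least $1-\delta$ over the data and the algorithm's draws,*
$$Z(\kappa\bar\gamma,\ \theta+\kappa\bar\gamma)-\eta\ \le\ \hat Z\ \le\ \hat\Pi(\hat a)-\theta L(\hat a).\tag{1}$$
*If, in addition, the empirical distribution of $\epsilon_1,\dots,\epsilon_S$ is within Wasserstein distance $\theta$ of the law of $\tilde\epsilon$, then $\Pi(\hat a)\ge\hat Z$.*

The Wasserstein condition can require $\theta$ of order $S^{-1/N}$. A standard covering argument gives a much smaller radius under convex concentration.

**Theorem 2.** *Suppose Assumptions 1–3 hold. Suppose also that $f(\tilde\epsilon)-\mathbb Ef(\tilde\epsilon)$ is sub-Gaussian with proxy $\sigma^2$ for every convex 1-Lipschitz $f$, as is true in the Gaussian case. For any $h>0$, take*
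$$\theta=\sigma\sqrt{\frac{2k\log(1+2\operatorname{diam}(\mathcal A)/h)+2\log(2/\delta)}{S}},$$
*and let $H_1=2H(1+\|\Lambda^\star\|)+\theta H+\kappa\bar\gamma$. With probability at least $1-3\delta$, (1) holds, $\Pi(\hat a)\ge\hat Z-hH_1$, and*
$$\Pi(\hat a)\ge\Pi(a)-L(a)\Big(2\theta+3\kappa\bar\gamma\big(\|\xi(a)\|+\sqrt N\big)\Big)-\eta-2hH_1\qquad\forall a\in\mathcal A.$$

We next show that Theorem 1 is beyond the reach of decision rules, semidefinite hierarchies, and all other lower bounds on (CRO). The proof adapts the collision value of Dinur and Steurer (2014) and the hidden-cap argument of Brieden et al. (2001).

**Proposition 1.** *For $\kappa\ge3$, $\gamma>0$ and $\theta\ge0$, consider the task of computing a number in $[Z(\kappa\gamma,\theta+\kappa\gamma)-\gamma,\ Z(\gamma,\theta)]$.*

*(i) For every constant $\kappa$, the task is NP-hard. This holds even if $\mathcal A$ is a point, $Q$ is the value of an explicit linear program, and $L$ is exact.*

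*(ii) An oracle algorithm that succeeds with probability $2/3$ needs at least $\frac16\exp(N/(128\kappa^2))$ evaluations of $Q$ in the worst case.*

The construction works on any data set with $0\in\mathcal W(\gamma)$, so noisy data do not make the task easier. Our last result concerns all procedures.

**Proposition 2.** *Let $J=1$, let $S$ be a multiple of $4n$, and let $\theta\ge0$. There is a Gaussian instance satisfying Assumptions 1–3, with $2S$ observations, on which every procedure $\hat a$ satisfies*
$$\mathbb P\Big[\Pi(\hat a)<Z\big(\tfrac\sigma5\sqrt{N/S},\theta\big)-1\Big]\ge\tfrac13\quad\text{for some }\Lambda^\star\in\Omega.$$

Thus, in the Gaussian case, the term $\sigma\sqrt{N/S}$ in the parameter radius of Theorem 1 cannot be improved beyond a constant.

## 4 The Plan-and-Correct Algorithm

A plan that withstands most Gaussian perturbations also withstands an independent sub-Gaussian error, by the following lemma.

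**Lemma 1.** *There is a universal constant $c_0\ge1$ with the following property. Let $G$ be standard Gaussian, and let $K$ be closed, convex and symmetric with $\mathbb P[G\in K]\ge1-\alpha'$, where $0<\alpha'\le1/4$. If $X$ is sub-Gaussian with proxy 1, then $\mathbb P[X\in c_0K]\ge1-\alpha'$.*

The difficulty is that optimized prices are not independent of the estimation error. We therefore measure each plan's error on held-out data and let the next plan cancel it. What remains is measurement noise, to which Lemma 1 applies. We use the parameters
$$\alpha=\frac{\delta}{5\ell T},\quad b=6\sqrt{n+\log(1/\alpha)},\quad\beta=2\sigma\sqrt{F/S},\quad\rho=b\beta,\quad\tau=8c_0\beta,\quad R=(4+8c_0)\rho.$$

Let $\tilde\Lambda_f$ be the least squares estimate on fold $f$, and define
$$\Delta^\star=(\Lambda^\star-\hat\Lambda)\Sigma^{1/2},\qquad\tilde\Delta_f=(\tilde\Lambda_f-\hat\Lambda)\Sigma^{1/2},\qquad E_f=\tilde\Delta_f-\Delta^\star.$$
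The $\tilde\Delta_f$ are observable. The $E_f$ are independent of each other and of the main sample.

**Lemma 2.** *Let $X$ be a matrix with $N$ rows and at most $n+1$ columns that is sub-Gaussian with proxy $s^2$. Then $\mathbb P[\|X\|>bs]\le\alpha$. Moreover, each $E_f$ has proxy $\beta^2$, and the event*
$$\mathcal G=\{\|\Delta^\star\|\le\rho\ \text{ and }\ \|E_f\|\le\rho\ \ \forall f\in[F]\}$$
*has probability at least $1-(F+1)\alpha$.*

### 4.1 Separating Predictions from Residuals

We first fix the size of $\xi(a)$ up to a factor of two. Compute $a^{\rm m}\in\mathcal A$ minimizing $\|\xi(a)\|$ to accuracy $1/2$, and set $r_0=\|\xi(a^{\rm m})\|+1/2$. The *levels* are $r\in\{r_0,2r_0,\dots,2^{\ell-1}r_0\}$, and $\mathcal A_r=\{a\in\mathcal A\mid\|\xi(a)\|\le r\}$.

A *perturbation* is a pair $\zeta=(w,\Delta)\in\mathbb R^N\times\mathbb R^{N\times n}$, with norm $\|\zeta\|_\circ=\max\{\|w\|,\|\Delta\|\}$. Its first part shifts the predicted demand and its second part shifts the residuals:
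$$\varphi_r(a,\zeta)=\frac1S\sum_{s\in[S]}\pi\big(a,d_s(a)+rw-\Delta\xi_s\big)-\theta L(a),\qquad Y_r(\gamma)=\max_{a\in\mathcal A_r}\min_{\|\zeta\|_\circ\le\gamma}\varphi_r(a,\zeta).$$
The true perturbation $\zeta^\star(a)=(\Delta^\star\xi(a)/r,\ \Delta^\star)$ is *affine* in $a$. It satisfies
$$\varphi_r(a,\zeta^\star(a))=\hat\Pi(a)-\theta L(a),\qquad\|\zeta^\star(a)\|_\circ\le\|\Delta^\star\|\qquad\forall a\in\mathcal A_r.\tag{2}$$

**Proposition 3.** *For every $\gamma\ge0$, we have $\max_rY_r(\gamma)\ge Z(3\gamma,\theta+3\gamma)$.*

The algorithm treats each level separately, so we now fix $r$. All optimization relies on a standard property of the ellipsoid method (see Grötschel et al. 1988).

**Lemma 3.** *Suppose each submitted point $a^i\in\mathcal A_r$ is answered with a concave function $f_i$, accessible through values and supergradients, and that the $f_i$ have a known common Lipschitz constant. After at most a predetermined polynomial number $M_0$ of submissions, the ellipsoid method achieves*
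$$\max_if_i(a^i)\ge\max_{a\in\mathcal A_r}\min_if_i(a)-\eta.$$

### 4.2 Anchoring the Prices

Because $\sum_s\xi_s=0$, the revenue in $\varphi_r$ equals $p^\top\bar d(a)+rp^\top w$. The first term is concave since $\hat\Lambda\in\Omega$. The bilinear second term is the only obstacle to joint concavity of $\varphi_r$. For an *anchor* $p^{\rm c}$, define
$$\psi(a,\zeta)=\varphi_r(a,\zeta)-r(p-p^{\rm c})^\top w-r\rho\|p-p^{\rm c}\|.$$
This function is jointly concave in $(a,\zeta)$, and
$$\psi(a,\zeta)\le\varphi_r(a,\zeta)\quad\text{whenever }\|w\|\le\rho.\tag{3}$$
The ideal anchor is the robust optimal price, which we cannot compute. A computable anchor serves as well.

**Proposition 4.** *From the main sample, one can compute in polynomial time an anchor such that*
$$\max_{a\in\mathcal A_r}\min_{\|\zeta\|_\circ\le R}\psi(a,\zeta)\ge Y_r(5R)-\eta.$$

### 4.3 Planning and Correcting

Fix this anchor. Given a perturbation $c$, called the *center*, the routine PLAN$(c)$ applies Lemma 3 as follows. At each submission, it draws $M=\lceil\alpha^{-1}\log(M_0/\alpha)\rceil$ fresh standard Gaussian perturbations $G_m$, and replaces by zero those with $\|G_m\|_\circ>b$. Let $\mathcal S_i$ consist of all $\pm\tau G_m$ and of $\pm\rho$ times each of the $N(n+1)$ coordinate vectors. The answer is
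$$f_i(a)=\min_{\zeta\in\mathcal S_i}\psi(a,c+\zeta).$$
The routine returns the best submitted point $a$ and its value $z$.

**Proposition 5.** *The set $K=\{\zeta\mid\psi(a,c+\zeta)\ge z,\ \psi(a,c-\zeta)\ge z\}$ is closed, convex and symmetric, and it contains the entrywise $\ell_1$-ball of radius $\rho$. With probability at least $1-\alpha$ over the draws, an independent standard Gaussian $G$ satisfies $\mathbb P[\tau G\in K]\ge1-2\alpha$. If $\|c\|_\circ\le4\rho$, then $z\ge Y_r(5R)-2\eta$.*

**Algorithm.** For each level $r$, compute the anchor, set $c_1=0$, and perform the following steps for $t=1,\dots,T$.

1. *Plan.* Let $(a_t,z_t)=\text{PLAN}(c_t)$ and $y_t=\xi(a_t)/r$.
2. *Measure.* Let $m_t=(\tilde\Delta_1y_t,\tilde\Delta_2)$ in the Gaussian case, and $m_t=(\tilde\Delta_ty_t,\tilde\Delta_t)$ otherwise.
3. *Correct.* Set $c_{t+1}=2m_t$.

With weights $\omega_t=2^{-t}/(1-2^{-T})$, form $\bar a=\sum_t\omega_ta_t$ and $\bar z=\sum_t\omega_tz_t$. Return as $(\hat a,\hat Z)$ the pair $(\bar a,\bar z)$ of the level with the largest $\bar z$.

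Each plan is built for twice the error measured for its predecessor and receives half the weight, so these terms cancel in the average. Let $K_t$ be the set in Proposition 5 for round $t$, and let $\nu_t=m_t-\zeta^\star(a_t)$ be the measurement noise.

**Proposition 6.** *Suppose $\|\Delta^\star\|\le\rho$ and*
$$\nu_t\in\tfrac14(K_1+\dots+K_t)\qquad\forall t<T.\tag{4}$$
*Then $\psi(\bar a,\zeta^\star(\bar a))\ge\bar z$.*

Condition (4) lets earlier plans absorb later noise. This is what allows the Gaussian case to reuse the same two folds in all rounds, and so gives a constant $\kappa$.

**Proposition 7.** *For each level, (4) holds with probability at least $1-3T\alpha$.*

## 5 Conclusion

For price-dependent linear demand and convex recourse, attaining the guarantee of a contextual robust model is much easier than approximating that model. The result is one of complexity: the constants are not optimized and the algorithm uses the ellipsoid method. It does not cover lost sales, where the price multiplies the recourse decision and $Q$ is no longer convex. We also leave open whether a constant $\kappa$ is attainable for all sub-Gaussian noise, and whether the benchmark's adversary can be confined to $\Omega$ when that constraint binds.

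## Appendix A Proofs

The proofs follow the order of the statements. Those for Section 4 use no result from Section 3.

**Proof of Theorem 1.** By Lemma 2 and Proposition 7, both $\mathcal G$ and (4) at all levels hold except with probability $(F+1)\alpha+3\ell T\alpha\le\delta$. We work on this event.

At each level, $\bar a\in\mathcal A_r$. Proposition 6, (3) and (2) give
$$\bar z\le\psi(\bar a,\zeta^\star(\bar a))\le\varphi_r(\bar a,\zeta^\star(\bar a))=\hat\Pi(\bar a)-\theta L(\bar a),$$
which is the second inequality of (1).

Since $\|y_t\|\le1$ and $\|\tilde\Delta_f\|\le2\rho$, every center has $\|c_t\|_\circ\le4\rho$. Propositions 5 and 3 yield
$$\hat Z\ge\max_rY_r(5R)-2\eta\ge Z(15R,\theta+15R)-2\eta.$$
As $\log(5T)\le2n$, we have $\rho\le12\sqrt{3F}\,\bar\gamma$. Hence $15R\le\kappa\bar\gamma$ for $C=180\sqrt3\,(4+8c_0)$. The value $Z$ is nonincreasing in both radii, so running the algorithm with tolerance $\eta/2$ proves (1).

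The algorithm computes $\ell$ anchors and calls PLAN $\ell T$ times, so it runs in polynomial time. The last claim is the Kantorovich–Rubinstein inequality. $\square$

**Proof of Theorem 2.** The set $\mathcal A$ has an $h$-net of size at most $(1+2\operatorname{diam}(\mathcal A)/h)^k$. For each net point, $\hat\Pi(a)-\Pi(a)$ is sub-Gaussian with proxy $\sigma^2L(a)^2/S$. With probability at least $1-\delta$, we thus have $|\hat\Pi-\Pi|\le\theta L$ on the net.

By Lemma 2, the mean $\bar\epsilon$ of $\epsilon_1,\dots,\epsilon_S$ satisfies $\|\bar\epsilon\|\le\rho\le\kappa\bar\gamma$ with probability at least $1-\delta$. The function $\hat\Pi-\Pi$ has Lipschitz constant at most $\|\bar\epsilon\|+2H(1+\|\Lambda^\star\|)$. Consequently,
$$|\hat\Pi(a)-\Pi(a)|\le\theta L(a)+hH_1\qquad\forall a\in\mathcal A.\tag{5}$$
On the event in the proof of Theorem 1, this gives $\Pi(\hat a)\ge\hat Z-hH_1$.

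Now put $\gamma=\kappa\bar\gamma$. If $\|\Delta\|\le\gamma$, then $\|\Delta-\Delta^\star\|\le2\gamma$, and therefore
$$\frac1S\sum_s\|(\Delta-\Delta^\star)(\xi(a)-\xi_s)\|\le2\gamma\|\xi(a)\|+\|\Delta-\Delta^\star\|_{\rm F}\le2\gamma\big(\|\xi(a)\|+\sqrt N\big).$$
It follows that $Z(\gamma,\theta+\gamma)\ge\hat\Pi(a)-L(a)\big(\theta+3\gamma(\|\xi(a)\|+\sqrt N)\big)$. Combining this with (1) and (5) completes the proof. $\square$

**Proof of Proposition 1.** Take $\mathcal A=\{0\}$ and any data with $0\in\mathcal W(\gamma)$. Choose $u$ so large that $r=\|\xi(0)\|$ is at least $8\kappa$, $\max_s\|\xi_s\|$ and $\max_s\|\hat v_s\|/\gamma$. Then $\|d_s(0)\|\le3\gamma r$. Every demand arising under $\mathcal W(\kappa\gamma)$ has norm at most $(3+2\kappa)\gamma r\le3\kappa\gamma r$.

Let $Q_0$ be a seminorm with $\mu=\max_{\|v\|=1}Q_0(v)\le1$. Set $Q(0,v)=\max\{Q_0(v),v_1-M_1\}$ with $M_1\ge3\kappa\gamma r$. Then $L=1$ is exact, and $Q=Q_0$ on all the demands above.

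If $\mu=1$, Jensen's inequality and $Q_0(\bar d+z)+Q_0(\bar d-z)\ge2Q_0(z)$ give
$$Z(\gamma,\theta)\le-\theta-\max_{\|z\|\le\gamma r}Q_0(\bar d+z)\le-\theta-\gamma r.$$
If $\mu\le1/(8\kappa)$, then
$$Z(\kappa\gamma,\theta+\kappa\gamma)-\gamma\ge-\theta-(\kappa+1)\gamma-\tfrac38\gamma r>-\theta-\tfrac23\gamma r.$$
Hence the task distinguishes $\mu=1$ from $\mu\le1/(8\kappa)$.

(i) A label cover instance is a bipartite graph on $U\cup V$, with all vertices in $V$ of degree $D$, and a map $\chi_{ij}$ from left labels to right labels for each edge. Its value is the largest fraction of edges on which a labeling agrees with these maps. For any constant $\varepsilon>0$, it is NP-hard to distinguish value $1$ from value at most $\varepsilon$ (Raz 1998, Feige 1998). By taking disjoint copies, we may assume that $|V|$ is a square.

Index the products by pairs $(j,l)$ of a vertex in $V$ and a right label, and let
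$$Q_0(v)=\frac1{D\sqrt{|V|}}\sum_{i\in U}\max_\lambda\Big|\sum_{j\sim i}v_{j,\chi_{ij}(\lambda)}\Big|.$$
Then $Q$ is the value of a linear program of polynomial size. The function $Q_0$ is a maximum of linear forms $y^\top v$, one for each choice of left labels and signs, and $\mu=\max\|y\|$.

For such a choice, let $f_{jl}$ be the fraction of neighbors of $j$ whose label maps to $l$. Then
$$\|y\|^2\le\frac1{|V|}\sum_{j,l}f_{jl}^2\le\frac1{|V|}\sum_j\max_lf_{jl},$$
and the right-hand side is at most the value of the instance. A perfect labeling with positive signs gives $\|y\|=1$. Taking $\varepsilon=1/(64\kappa^2)$ proves (i).

(ii) Compare $Q_0(v)=\|v\|/(8\kappa)$ with $Q_0(v)=\max\{\|v\|/(8\kappa),|e^\top v|\}$, where $e$ is a uniformly random unit vector. Both oracles return the zero subgradient at the origin. At a fixed $v\ne0$, they differ only if $|e^\top v|\ge\|v\|/(8\kappa)$, which has probability at most $2\exp(-N/(128\kappa^2))$. A successful algorithm must distinguish the two with advantage $1/3$. A union bound over its queries to the first oracle proves (ii). $\square$

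**Proof of Proposition 2.** Let the main sample repeat each regressor $\pm\sqrt n\,e_i$, $i\in[n]$, equally often, and let each of the two folds repeat it half as often. Then $\Sigma=I$ and $\bar x=0$. Take $u=r$, $p=0$, $\|q\|\le r^2$, $Q=\|v-q\|$, $L=1$ and $\tilde\epsilon\sim\mathcal N(0,\sigma^2I)$.

Let $B^\star=0$ and draw $A^\star\sim\mathcal N(0,\sigma^2I/(2S))$. The posterior of $A^\star$ is normal with covariance $\sigma^2I/(4S)$. The median of $\chi^2_N$ exceeds $N/4$. By Jensen's and Anderson's inequalities, every procedure therefore satisfies
$$\Pi(\hat a)\le-\|rA^\star-\hat q\|\le-\tfrac14r\sigma\sqrt{N/S}$$
with probability at least $1/2$.

Let $\gamma=\frac\sigma5\sqrt{N/S}$. As $r\to\infty$, the choice $q=\bar d$ is feasible with probability tending to one. It gives
$$Z(\gamma,\theta)\ge-\gamma r-\Big(\theta+\gamma\sqrt n+\frac1S\sum_s\|d_s-\bar d\|\Big),$$
where the term in parentheses does not depend on $r$. For large $r$, the claimed event thus has probability at least $1/3$ under the prior, and hence under some $A^\star$. $\square$

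**Proof of Lemma 1.** Define $t$ by $\mathbb P[|g|>t]=\alpha'$ for a standard normal $g$, so that $t>1$. The set $K$ contains the Euclidean ball of radius $t$. Otherwise it would lie in a symmetric slab of half-width less than $t$, whose Gaussian measure is less than $1-\alpha'$.

The gauge $\|\cdot\|_K$ is therefore $(1/t)$-Lipschitz. Thus $\|G\|_K$ has variance at most $1$ and median at most $1$, and so it has mean at most $2$.

Theorem 1.1 of van Handel (2025) states the following. If $X$ is centered and $\mathbb P[|y^\top X|>s]\le2e^{-s^2/2}$ for all unit $y$ and $s\ge0$, then $\mathbb Ef(X)\le\mathbb Ef(cG)$ for all convex $f$, with a universal constant $c$. Our $X$ meets these hypotheses. Gaussian concentration then gives, for $\lambda\ge0$,
$$\mathbb E\,e^{\lambda\|X\|_K}\le\mathbb E\,e^{\lambda c\|G\|_K}\le\exp\big(2c\lambda+c^2\lambda^2/(2t^2)\big).$$
With $\lambda=2t^2/c$, Markov's inequality yields
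$$\mathbb P[\|X\|_K>4c]\le e^{-2t^2}\le\frac{e^{-t^2/2}}{t\sqrt{2\pi}}\le\alpha',$$
where the last two steps use $t\ge1$ and the Mills ratio bound. We take $c_0=\max\{1,4c\}$. $\square$

**Proof of Lemma 2.** Take $\frac14$-nets of the two unit spheres. There are at most $9^{N+n+1}\le9^{2n}$ pairs $(y,y')$, and $\|X\|\le2\max y^\top Xy'$. Hence $\mathbb P[\|X\|>bs]\le9^{2n}e^{-b^2/8}\le\alpha$.

Let $V_f$ be the Gram matrix of fold $f$. Then $E_f=\sum_{s\in\mathcal I_f}\epsilon_s\hat x_s^\top V_f^{-1}\Sigma^{1/2}$, and Assumption 3 gives
$$\Gamma_f:=\Sigma^{1/2}V_f^{-1}\Sigma^{1/2}\preceq(\beta/\sigma)^2I.$$
By independence, $\mathbb E\,e^{\langle\Psi,E_f\rangle}\le\exp(\sigma^2\operatorname{tr}(\Psi\Gamma_f\Psi^\top)/2)$ for all $\Psi$. So $E_f$ has proxy $\beta^2$.

Likewise, $E_0=(\tilde\Lambda_0-\Lambda^\star)\Sigma^{1/2}$ has proxy $\sigma^2/S$. Since $\Lambda^\star\in\Omega$, we have $\|\Delta^\star\|\le2\|E_0\|+\sigma/\sqrt S$. With probability at least $1-\alpha$, this is at most $(2b+1)\sigma/\sqrt S\le\rho$. A union bound completes the proof. $\square$

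**Proof of Proposition 3.** Let $a$ attain $Z(3\gamma,\theta+3\gamma)$, write $\xi=\xi(a)$, and let $r$ be the smallest level with $r\ge\|\xi\|$. Since $r_0\le\|\xi\|+1$, we have $r\le2\max\{1,\|\xi\|\}$.

Fix $\zeta=(w,\Delta)$ with $\|\zeta\|_\circ\le\gamma$. By the Lipschitz property of $\pi(a,\cdot)$, it suffices to find $\Delta'$ with $\|\Delta'\|\le3\gamma$ and
$$\frac1S\sum_s\big\|(rw-\Delta\xi_s)-\Delta'(\xi-\xi_s)\big\|\le3\gamma.\tag{6}$$
If $\|\xi\|<1$, take $\Delta'=\Delta$. Each term in (6) is then $\|rw-\Delta\xi\|\le3\gamma$.

If $\|\xi\|\ge1$, take
$$\Delta'=\Delta\Big(I-\frac{\xi\xi^\top}{\|\xi\|^2}\Big)+\frac{rw\xi^\top}{\|\xi\|^2}.$$
Then $\|\Delta'\|\le3\gamma$ and $\Delta'\xi=rw$. The left-hand side of (6) is at most $\|\Delta'-\Delta\|_{\rm F}=\|rw-\Delta\xi\|/\|\xi\|\le3\gamma$. $\square$

**Proof of Lemma 3.** The set $\mathcal A_r$ contains the copy of $\mathcal A$ shrunk toward $a^{\rm m}$ by the factor $1/(2\bar r)$, so it contains a ball of known radius. Run the ellipsoid method in the affine hull of $\mathcal A$. Use a feasibility cut at each infeasible center, and a supergradient cut of $f_i$ at each feasible center $a^i$. A zero supergradient proves the claim at once.

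Let $a^\circ\in\mathcal A_r$ be arbitrary. Choose $\lambda\in(0,1]$ so that each $f_i$ varies by at most $\eta$ on $(1-\lambda)a^\circ+\lambda\mathcal A_r$. After polynomially many steps, the ellipsoid has smaller volume than this set. Some point $a'$ of the set has then been removed, necessarily by a supergradient cut $i$. Hence $f_i(a^i)\ge f_i(a')\ge f_i(a^\circ)-\eta$. $\square$

**Proof of Proposition 4.** We apply Lemma 3. When $a^{\rm c}=(p^{\rm c},q^{\rm c})$ is submitted, form $\psi$ with anchor $p^{\rm c}$. Compute an $\eta$-optimal solution $(a^+,w^+)$ of the concave maximization problem
$$\max\{\psi(a,(w,0))\mid a\in\mathcal A_r,\ \|w\|\le5R\}.$$
Answer with the concave function $\varphi_r(\cdot,(-w^+,0))$. That is, we test the submitted point against the opposite of the most favorable shift.

Write $Y=Y_r(5R)$, and let $a^0=(p^0,q^0)$ attain it. Every answer is at least $Y$ at $a^0$. Keep the best submitted point $a^{\rm c}$, together with its $\psi$ and $(a^+,w^+)$. Since $\psi(a^{\rm c},\cdot)=\varphi_r(a^{\rm c},\cdot)$, Lemma 3 gives
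$$\psi(a^{\rm c},(-w^+,0))\ge Y-\eta.\tag{7}$$
Put $D=r\|p^0-p^{\rm c}\|$. Choose $w$ of norm $5R$ with $r(p^0-p^{\rm c})^\top w=-5RD$. As $\rho\le R$,
$$\psi(a^+,(w^+,0))\ge\psi(a^0,(w,0))-\eta\ge Y+4RD-\eta.\tag{8}$$
For any $\zeta$ with $\|\zeta\|_\circ\le R$, we also have
$$\psi(a^0,3\zeta)\ge Y-3RD-\rho D\ge Y-4RD.\tag{9}$$
Averaging (7)–(9) and using joint concavity, we obtain $\psi\big((a^{\rm c}+a^++a^0)/3,\ \zeta\big)\ge Y-\eta$ for all such $\zeta$. $\square$

**Proof of Proposition 5.** The set $K$ is symmetric by definition. It is closed and convex because $\psi$ is continuous and concave. It contains the set $\mathcal S_i$ of the returned submission, and hence the $\ell_1$-ball of radius $\rho$.

For the second claim, condition on a submitted point $a^i$. Let $X=\min_\pm\psi(a^i,c\pm\tau G')$, where $G'$ equals $G$ if $\|G\|_\circ\le b$ and zero otherwise. Choose $x_\alpha$ with $\mathbb P[X<x_\alpha]\le\alpha\le\mathbb P[X\le x_\alpha]$. The value $f_i(a^i)$ is at most the minimum of $M$ independent copies of $X$. It therefore exceeds $x_\alpha$ with probability at most $(1-\alpha)^M\le\alpha/M_0$.

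With probability at least $1-\alpha$, this happens at no submission. In that case, Lemma 2 gives $\mathbb P[\tau G\notin K]\le\alpha+\mathbb P[\|G\|_\circ>b]\le2\alpha$.

Finally, each $\zeta\in\mathcal S_i$ has $\|\zeta\|_\circ\le8c_0\rho$. If $\|c\|_\circ\le4\rho$, then $\|c+\zeta\|_\circ\le R$, so Lemma 3 and Proposition 4 yield $z\ge Y_r(5R)-2\eta$. $\square$

**Proof of Proposition 6.** Since $c_1=0$ and $\omega_{t+1}c_{t+1}=\omega_tm_t$, we have $\sum_{t\le T}\omega_tc_t=\sum_{t<T}\omega_tm_t$. The map $\zeta^\star$ is affine and the weights sum to one. Therefore,
$$\zeta^\star(\bar a)-\sum_{t\le T}\omega_tc_t=\omega_T\zeta^\star(a_T)-\sum_{t<T}\omega_t\nu_t.\tag{10}$$

By (2), each of the $N(n+1)$ entries of $\zeta^\star(a_T)$ has absolute value at most $\rho$. Also, $\omega_T/\omega_1=2^{1-T}\le1/(2N(n+1))$. Proposition 5 thus gives $\omega_T\zeta^\star(a_T)\in\frac12\omega_1K_1$.

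The sets $K_j$ are convex and symmetric, and $\sum_{t\ge j}\omega_t\le2\omega_j$. Hence (4) gives
$$-\sum_{t<T}\omega_t\nu_t\in\frac14\sum_{j<T}\Big(\sum_{j\le t<T}\omega_t\Big)K_j\subset\frac12\sum_{j\le T}\omega_jK_j.$$
The right-hand side of (10) therefore lies in $\sum_j\omega_jK_j$. In other words, $\zeta^\star(\bar a)=\sum_j\omega_j(c_j+\zeta_j)$ for some $\zeta_j\in K_j$. By joint concavity,
$$\psi(\bar a,\zeta^\star(\bar a))\ge\sum_j\omega_j\psi(a_j,c_j+\zeta_j)\ge\sum_j\omega_jz_j=\bar z.\qquad\square$$

**Proof of Proposition 7.** Call $K_t$ *large* if $\mathbb P[\tau G\in K_t]\ge1-2\alpha$ for an independent $G$. By Proposition 5, all $K_t$ are large except with probability $T\alpha$.

We use the following consequence of Lemma 1 and $\tau=8c_0\beta$. Suppose that, conditionally on a $\sigma$-field that determines $K_t$, a perturbation $X$ is sub-Gaussian with proxy $\lambda^2\beta^2$. Then
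$$\mathbb P\big[K_t\text{ is large and }X\notin\tfrac\lambda8K_t\big]\le2\alpha.\tag{11}$$
In each case below we apply (11) at most $T$ times, which gives the total $3T\alpha$.

*Sub-Gaussian case.* Here $\nu_t=(E_ty_t,E_t)$. The pair $(K_t,y_t)$ depends only on the main sample, the simulated draws, and the folds before $t$. It is thus independent of $E_t$. Since $\|y_t\|\le1$, we have $\|wy_t^\top+\Delta\|_{\rm F}^2\le2(\|w\|^2+\|\Delta\|_{\rm F}^2)$ for all $(w,\Delta)$. So $\nu_t$ has conditional proxy $2\beta^2$, and (11) gives $\nu_t\in\frac14K_t$.

*Gaussian case.* Here $\nu_t=(E_1y_t,0)+(0,E_2)$. The set $K_1$ is independent of $E_2$, so (11) gives $(0,E_2)\in\frac18K_1$.

For the first part, let $W=E_1\Gamma_1^{-1/2}$, with $\Gamma_1$ as in the proof of Lemma 2. The columns of $W$ are independent centered normal vectors with a common covariance that is at most $\sigma^2I$. Apply Gram–Schmidt to $\Gamma_1^{1/2}y_1,\Gamma_1^{1/2}y_2,\dots$ to obtain $e_1,e_2,\dots$, setting $e_j=0$ when no new direction appears. Let $g_j=(\beta/\sigma)We_j$. Since $\|\Gamma_1^{1/2}y_t\|\le\beta/\sigma$,
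$$E_1y_t=\sum_{j\le t}\lambda_{tj}g_j,\qquad\text{where }\lambda_{tj}=\frac\sigma\beta\,e_j^\top\Gamma_1^{1/2}y_t\in[-1,1].\tag{12}$$

Let $\mathcal F_j$ be generated by the main sample, $E_2$, all simulated draws, and $g_1,\dots,g_{j-1}$. By (12) and induction, $c_j$, $a_j$, $K_j$ and $e_j$ are $\mathcal F_j$-measurable.

Let $P_j$ be the projection onto the orthogonal complement of $e_1,\dots,e_{j-1}$, and let $W'$ be an independent copy of $W$. We claim that, given $\mathcal F_j$, the matrix $WP_j$ is distributed as $W'P_j$. This holds for $j=1$ because $W$ is independent of $\mathcal F_1$. Suppose it holds for $j$. Given $\mathcal F_j$, the pair $(We_j,WP_{j+1})$ is then distributed as $(W'e_j,W'P_{j+1})$. The two components are jointly Gaussian and uncorrelated, hence independent. This proves the claim for $j+1$.

In particular, given $\mathcal F_j$, the vector $g_j$ is centered normal with covariance at most $\beta^2I$. By (11), $(g_j,0)\in\frac18K_j$ for all $j<T$. Since each $K_j$ is convex and symmetric, also $\lambda_{tj}(g_j,0)\in\frac18K_j$, however $\lambda_{tj}$ depends on $g_j$. From (12) we conclude that
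$$\nu_t\in\tfrac18K_1+\tfrac18\sum_{j\le t}K_j\subset\tfrac14\sum_{j\le t}K_j.\qquad\square$$

## References

Ben-Tal, Aharon, Omar El Housni, Vineet Goyal. 2020. A tractable approach for designing piecewise affine policies in two-stage adjustable robust optimization. *Mathematical Programming* **182** 57–102.

Ben-Tal, Aharon, Alexander Goryashko, Elana Guslitzer, Arkadi Nemirovski. 2004. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming* **99**(2) 351–376.

Bertsimas, Dimitris, Vineet Goyal. 2012. On the power and limitations of affine policies in two-stage adaptive optimization. *Mathematical Programming* **134**(2) 491–531.

Birge, John R. 2023. Uses of sub-sample estimates to reduce errors in stochastic optimization models. arXiv:2310.07052.

Bolthausen, Erwin. 2014. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics* **325**(1) 333–366.

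Brieden, Andreas, Peter Gritzmann, Ravindran Kannan, Victor Klee, László Lovász, Miklós Simonovits. 2001. Deterministic and randomized polynomial-time approximation of radii. *Mathematika* **48** 63–105.

Calafiore, Giuseppe, Marco C. Campi. 2005. Uncertain convex programs: Randomized solutions and confidence levels. *Mathematical Programming* **102**(1) 25–46.

CRO paper. *Managing Inventory and Pricing with Contextual Robust Optimization*. Online appendix.

Dinur, Irit, David Steurer. 2014. Analytical approach to parallel repetition. *Proceedings of STOC*, 624–633.

Feige, Uriel. 1998. A threshold of ln n for approximating set cover. *Journal of the ACM* **45**(4) 634–652.

Grötschel, Martin, László Lovász, Alexander Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hong, L. Jeff, Zhiyuan Huang, Henry Lam. 2021. Learning-based robust optimization: Procedures and statistical guarantees. *Management Science* **67**(6) 3447–3467.

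Kannan, Rohit, Güzin Bayraksan, James R. Luedtke. 2024. Residuals-based distributionally robust optimization with covariate information. *Mathematical Programming* **207** 369–425.

Lam, Henry, Fengpei Li. 2020. Parametric scenario optimization under limited data: A distributionally robust optimization view. arXiv:1904.11626.

Mohajerin Esfahani, Peyman, Daniel Kuhn. 2018. Data-driven distributionally robust optimization using the Wasserstein metric. *Mathematical Programming* **171** 115–166.

Nemirovski, Arkadi, Alexander Shapiro. 2006. Scenario approximations of chance constraints. *Probabilistic and Randomized Methods for Design under Uncertainty*. Springer, 3–47.

Raz, Ran. 1998. A parallel repetition theorem. *SIAM Journal on Computing* **27**(3) 763–803.

Schalkwijk, J. Pieter M., Thomas Kailath. 1966. A coding scheme for additive noise channels with feedback, I. *IEEE Transactions on Information Theory* **12**(2) 172–182.

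Sim, Melvyn, Qinshen Tang, Minglong Zhou, Taozeng Zhu. 2025. The analytics of robust satisficing: Predict, optimize, satisfice, then fortify. *Operations Research* **73**(5) 2708–2728.

Tropp, Joel A. 2012. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* **12**(4) 389–434.

van Handel, Ramon. 2025. On the subgaussian comparison theorem. arXiv:2512.18588.

Xu, Qingyuan, Ruiwei Jiang. 2026. Soft separation for adaptive robust optimization. arXiv:2609.36275.

Zhu, Qing, Xian Yu, Güzin Bayraksan. 2024. Residuals-based contextual distributionally robust optimization with decision-dependent uncertainty. arXiv:2406.20004.
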